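\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Var}{\mathrm{Var}}

\title{An exponential speedup for Betti number estimation\\ requires polynomial dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for topological data analysis, such as the NISQ-TDA algorithm of Akhalwaya et al., estimate the ratio of the $k$th Betti number of an $n$-point dataset to its number of $k$-simplices. An exponential speedup is possible only if this ratio is non-negligible at some order $k=n^{\Omega(1)}$. We prove an inverse theorem: whenever this happens, the underlying graph contains an induced complete multipartite graph with $n^{\Omega(1)}$ parts of size $n^{\Omega(1)}$. As a result, the ratio can be estimated classically, to inverse-polynomial error and at every order, in time $2^{n^{o(1)}}$ for all Euclidean data of dimension $n^{o(1)}$. The same holds in any dimension if the pairwise distances carry independent uniform noise of relative size $n^{-o(1)}$. Both thresholds are sharp, in the sense that at polynomial values the problem is as hard as for arbitrary graphs. For data of bounded doubling dimension we prove a power-saving inequality between Betti numbers and simplex counts, uniform in the order. It gives a deterministic classical algorithm with additive error $\eps$ and running time $\poly(n,1/\eps)$. None of these results assumes a spectral gap, a dense complex, or access to random simplices.
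\end{abstract}

\section{Introduction}

Topological data analysis (TDA) describes a dataset through the holes of a simplicial complex built on it. The usual choice is the Vietoris--Rips complex, whose $k$-simplices are the sets of $k+1$ mutually close data points. The Betti number $\beta_k$ counts its $k$-dimensional holes. For $n$ points, the set $S_k$ of $k$-simplices can have up to $\binom{n}{k+1}$ elements, so direct linear algebra is limited to low orders.

Lloyd, Garnerone and Zanardi~\cite{lgz} proposed a quantum algorithm that estimates the normalized Betti number $\beta_k/|S_k|$ without listing the simplices. Akhalwaya et al.~\cite{nisq} gave a short-depth version, NISQ-TDA, and fault-tolerant versions were optimized in~\cite{berry,mcardle}. The authors of~\cite{nisq} anticipate superpolynomial to exponential speedups on certain complexes, and they suggest high-order Betti numbers of point clouds as an application. They also observe that the Betti number must be very large for the estimate to be informative, and that few such complexes are known. The proposal therefore depends on a question of geometry: \emph{which point clouds have a high-order normalized Betti number that is large enough to measure?}

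Earlier work leaves this open. Evidence of classical hardness has been obtained for related spectral and persistence problems on general matrices, chain complexes and graphs~\cite{gyurik,cade,lowe,hayakawa}. Classical estimators need bounded degree~\cite{elek} or conditions on the spectral gap~\cite{apers,berry}. The sparsification methods of~\cite{sheehy,kolbe} exploit low dimension, but they approximate the scale, and their cost is exponential in the order. Schmidhuber and Lloyd~\cite{schmidhuber} argue that normalized Betti numbers are tiny for \emph{random} point clouds (see also~\cite{kahle}), which does not exclude structured data. Worst-case bounds on Betti numbers are known for fixed order and dimension~\cite{goff}, for all graphs~\cite{adamaszek,beers}, and under forbidden induced subgraphs~\cite{ant}, but they are bounds in terms of $n$. Such bounds cannot decide the question, because $\beta_k$ can be exponential in $n$ already in $\RR^4$ (Section~\ref{sec:examples}). The face-number bounds of~\cite{chong} apply to all clique complexes, including those whose ratio is close to one.

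In this paper we compare $\beta_k$ with $|S_k|$ directly, in the worst case and at all orders. For estimation to inverse-polynomial additive error, we obtain the following.
\begin{itemize}
\item {\bf Bounded dimension}~--~if the data has bounded doubling dimension, the problem can be solved in deterministic polynomial time. No superpolynomial quantum speedup exists.
\item {\bf Subpolynomial dimension}~--~if the data lies in $\RR^d$ with $d=n^{o(1)}$, or has doubling dimension $o(\log n)$, the problem can be solved in time $2^{n^{o(1)}}$. No exponential speedup exists.
\item {\bf Noisy distances}~--~the same time bound holds for Euclidean data of any dimension, with high probability, if the distances are read with independent uniform relative noise of size $n^{-o(1)}$.
\end{itemize}
The results for $\RR^d$ and for noisy distances follow from an inverse theorem that holds for all graphs. The standard example of a large normalized Betti number is the complete multipartite graph~\cite{berry}. We show that every example of polynomial order contains a polynomially large copy of it. This gives a reason for the shortage of examples noted in~\cite{nisq}.

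\section{Preliminaries}\label{sec:prelim}

We first fix the computational problem and the three models of data.

{\bf Clique complexes:}
The clique complex of a graph $G$ on $n$ vertices has one $k$-simplex for every clique of $k+1$ vertices. We write $S_k$ for the set of $k$-simplices, $\partial_k$ for the boundary map, and
\[
\beta_k=|S_k|-\rank\,\partial_k-\rank\,\partial_{k+1}.
\]
Our inequalities hold over any field, and our algorithm uses rational coefficients. We take $k\ge1$ throughout, since $\beta_0$ is the number of components, and we set $\beta_k/|S_k|=0$ if $S_k$ is empty. The complete multipartite graph with $h$ parts of size $p$ is denoted $K_{h\times p}$.

{\bf Geometric data:}
The \emph{proximity graph} of a finite metric space at scale $r>0$ joins two points when their distance is at most $r$. Its clique complex is the Vietoris--Rips complex. The space $\RR^d$ always carries the Euclidean metric. A metric has \emph{doubling dimension} at most $D$ if every ball can be covered by $2^D$ balls of half the radius. In that case, at every scale, the neighbourhood of each vertex is a union of at most $2^D$ cliques. Subsets of $\RR^d$ have doubling dimension $O(d)$.

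For Euclidean points $x_1,\dots,x_n$ and $\mu\in(0,1]$, the \emph{$\mu$-noisy proximity graph} joins $x_i$ and $x_j$ when
\[
\|x_i-x_j\|^2\le(1+\xi_{ij})\,r^2,
\]
where the $\xi_{ij}$, $i<j$, are independent and uniform on $[-\mu,\mu]$. This is noise in the input, as opposed to the hardware noise studied in~\cite{nisq}.

{\bf Quantum TDA:}
In \emph{Betti number estimation} (BNE)~\cite{gyurik,nisq}, we are given $G$, $k$ and $\eps\in(0,1)$, and must output $\chi_k$ with
\begin{equation}\label{eq:bne}
\left|\chi_k-\frac{\beta_k}{|S_k|}\right|\le\eps.
\end{equation}
The quantum algorithms take time $\poly(n,1/\eps,1/\delta)$, where $\delta$ is the spectral gap of the combinatorial Laplacian, provided that uniform $k$-simplices can be prepared efficiently. By an \emph{exponential speedup} we mean polynomial quantum time on a family that needs classical time $2^{n^{\Omega(1)}}$, with $\eps=1/\poly(n)$.

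NISQ-TDA prepares simplices by rejection, which requires the density $\zeta_k=|S_k|/\binom{n}{k+1}$ to be inverse polynomial. That regime is already limited by a known result. With $q=k+1$, every graph satisfies $\beta_k\le(n/q-1)^q$~\cite[Theorem~10]{beers}, so $\zeta_k\beta_k/|S_k|\le q!/q^q$. Dense complexes thus give a measurable ratio only for $k=O(\log n)$. The remaining prospect of an exponential speedup lies in sparse complexes whose simplices are sampled by other means, a setting considered in~\cite{schmidhuber,apers}. Our results do not involve $\zeta_k$, and so they cover this setting as well.

\section{Classical estimation for geometric data}\label{sec:main}

Our approach is to show that the normalized Betti number of geometric data is below $\eps$ whenever the complex is too large to list. The argument has three components.

The first is a {\bf count of witnesses}. Order the vertices at random. We charge each independent hole to a simplex together with a small set of outside vertices that conflict with its first few vertices. The charge is made only if these vertices all occur unusually early in the order. This is unlikely when conflicts are sparse near the simplex.

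The second is an {\bf exchange of vertices}, which handles dense conflicts. Remove a few vertices from a simplex, and suppose that some possible replacement $x$ is non-adjacent to many other possible replacements. We refill the simplex using only non-neighbours of $x$. Ramsey's theorem supplies many ways to do so, and $x$ identifies which vertices are new. Hence the simplices with dense conflicts are a small fraction of all simplices.

The third is a {\bf removal of independent sets}. Ramsey's theorem helps only when the graph has no large independent set. We show that, unless there is a large induced complete multipartite subgraph, all large independent sets can be removed while a typical simplex keeps a quarter of its vertices.

\paragraph{Algorithm:} Given the resulting bounds, the algorithm either answers zero or computes the ratio exactly. Its two thresholds are specified in Theorem~\ref{theo:alg}.

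\begin{algorithm}[H]
\caption{Classical BNE for geometric data}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} A graph $G$ on $\{1,\dots,n\}$, an order $k$, and thresholds $k^*$ and $B^*$.
\STATE {\bfseries Output:} An estimate $\chi_k$ of $\beta_k/|S_k|$.
\STATE {\bfseries 1.} If $k>k^*$, return $0$.
\STATE {\bfseries 2.} Let $A_v$ be the set of neighbours of $v$ smaller than $v$. If $B=\sum_v\binom{|A_v|}{k}$ exceeds $B^*$, return $0$.
\STATE {\bfseries 3.} List $S_k$ by testing all $k$-subsets of each $A_v$. List $S_{k+1}$ by extending the members of $S_k$.
\STATE {\bfseries 4.} Compute the ranks of $\partial_k$ and $\partial_{k+1}$, and return $\beta_k/|S_k|$.
\end{algorithmic}
\end{algorithm}

{\bf Analyses:}
We state the results here and prove them in Appendices~\ref{app:count} and~\ref{app:analysis}. The first is the inverse theorem.

\begin{theorem}\label{theo:inverse}
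Let $m\ge2$, and let $G$ be a graph on $n$ vertices with no induced $K_{m\times m}$. Then, for every $k\ge1$,
\[
\frac{\beta_k}{|S_k|}\le 4n\exp\left(-\frac{(\ln k)^2}{240\ln m}\right).
\]
\end{theorem}

In particular, if $k\ge n^{\alpha}$ and $\beta_k/|S_k|\ge n^{-C}$, then $G$ contains an induced $K_{m\times m}$ for every integer $m$ with $2\le m<n^{\alpha^2/(240(C+3))}$. Geometry rules out such subgraphs, even with two parts. A linear bound of the kind in part (a) below is due to Maehara~\cite{maehara91}.

\begin{lemma}\label{lemma:geom}
(a) A proximity graph in $\RR^d$ has no induced $K_{2\times m}$ for $m=d+2$.

(b) For any $n$ points in any Euclidean space, and $m=\lceil\max\{2/\mu,\,11\ln n\}\rceil$, the $\mu$-noisy proximity graph has no induced $K_{2\times m}$ with probability at least $1-n^{-m}$.
\end{lemma}

In bounded dimension the ratio decays exponentially in the order, and also polynomially in the size of the complex.

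\begin{theorem}\label{theo:power}
Let $c\ge2$, and let $G$ be a graph on $n$ vertices in which the neighbourhood of each vertex is a union of at most $c$ cliques. Put $\gamma=(16c)^{-7}$. Then, for every $k\ge1$,
\[
\beta_k\le 3e^{-\gamma k}\,|S_k|
\qquad\mbox{and}\qquad
\beta_k\le 3\,n^{\gamma}\,|S_k|^{1-\gamma}.
\]
\end{theorem}

The exponent $\gamma$ does not depend on $k$. Hence $\beta_k/|S_k|\ge\eps$ forces $|S_k|\le n(3/\eps)^{1/\gamma}$, so any complex with a measurable ratio has polynomially many $k$-simplices.

\begin{theorem}\label{theo:alg}
Algorithm~\ref{alg:main} satisfies~\eqref{eq:bne} for every $k\ge1$ in each of the following cases.
\begin{enumerate}
\item[(a)] $G$ is as in Theorem~\ref{theo:power}, $k^*=\gamma^{-1}\ln(3/\eps)$ and $B^*=2n(e^2c)^{k^*}$. The running time is $n^{O(1)}(3/\eps)^{O(c^7\log c)}$.
\item[(b)] $G$ is as in Theorem~\ref{theo:inverse}, $k^*=\exp\sqrt{240\ln m\,\ln(4n/\eps)}$ and $B^*=\infty$. The running time is $n^{O(k^*)}$.
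\end{enumerate}
All implied constants are absolute.
\end{theorem}

Table~\ref{tab:comp} combines Theorem~\ref{theo:alg} with Lemma~\ref{lemma:geom}. Apers et al.~\cite{apers} ask whether BNE on clique complexes has a classical algorithm with running time $\poly(n,1/\delta,1/\eps)$. For data of bounded dimension the answer is yes, and neither the gap nor their sampling assumption is needed.

\begin{table}[htb]
\caption{Classical cost of BNE at an arbitrary order, for $\eps=1/\poly(n)$. The last row holds with high probability over the noise.}\label{tab:comp}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Data & Largest $k$ with $\beta_k/|S_k|>\eps$ & Time\\
\hline
Doubling dimension $O(1)$ & $O(\log n)$ & $n^{O(1)}$\\
Doubling dimension $o(\log n)$ & $n^{o(1)}$ & $2^{n^{o(1)}}$\\
Euclidean, dimension $n^{o(1)}$ & $n^{o(1)}$ & $2^{n^{o(1)}}$\\
Euclidean, any dimension, noise $\mu=n^{-o(1)}$ & $n^{o(1)}$ & $2^{n^{o(1)}}$\\
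\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}[Relative error]
The quantum algorithms for estimating $\beta_k>0$ to relative error pay a factor $\sqrt{|S_k|/\beta_k}$~\cite{berry,schmidhuber}. Steps 3 and 4 compute $\beta_k$ exactly, and in bounded dimension they take time $\poly(n,|S_k|/\beta_k)$. This follows from Theorem~\ref{theo:alg}(a) with $\eps=\beta_k/(2|S_k|)$. So these algorithms also give at most a polynomial speedup.
\end{remark}

\begin{remark}[Persistence]
A persistent Betti number is at most the Betti number at the initial scale. Theorems~\ref{theo:inverse} and~\ref{theo:power} therefore bound it too, with $S_k$ taken at that scale.
\end{remark}

\section{Examples}\label{sec:examples}

Two constructions show how far the hypotheses can be relaxed.

{\bf Polynomial dimension:}
Every graph $G$ on $d$ vertices is a proximity graph in $\RR^d$~\cite{maehara84}. Indeed, let $A_G$ be its adjacency matrix, and take vectors with Gram matrix $dI+A_G$. The squared distances are $2d-2$ on edges and $2d$ on non-edges. At scale $r^2=2d-1$ the proximity graph is $G$, and noise $\mu\le1/(2d)$ does not change it. Now add $n-d$ distant, widely spaced points on a line. This changes neither $\beta_k$ nor $S_k$, and the doubling dimension is at most $\log_2d+O(1)$.

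Take $d=\lfloor n^{\alpha}\rfloor$ for any fixed $\alpha\in(0,1]$. BNE with dimension $n^\alpha$, doubling dimension $\alpha\log_2n+O(1)$ and noise $n^{-\alpha}/2$ is then polynomially equivalent to BNE on arbitrary graphs. So if the general problem requires time $2^{n^{\Omega(1)}}$, none of the last three rows of Table~\ref{tab:comp} can be extended to these parameters.

{\bf Multipartite point clouds:}
Let $p\ge2$, and let $w_1,\dots,w_p$ be the unit vectors of a regular simplex centred at the origin of $\RR^{p-1}$. For distinct angles $\theta_0,\dots,\theta_k\in[0,\pi/2]$, put
\[
x_{i,a}=(\cos\theta_i\,w_a,\ \sin\theta_i\,w_a)\in\RR^{2p-2}.
\]
The inner product $\langle x_{i,a},x_{j,b}\rangle=\cos(\theta_i-\theta_j)\langle w_a,w_b\rangle$ takes its minimum value $-1/(p-1)$ exactly when $i=j$ and $a\ne b$. Just below the diameter, the proximity graph is therefore $K_{(k+1)\times p}$. Its clique complex is a join of $k+1$ discrete sets of size $p$, so, as in~\cite{berry},
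\[
\beta_k=(p-1)^{k+1},\qquad |S_k|=p^{k+1}.
\]
Different choices of parameters give the following.
\begin{itemize}
\item For $p=3$ we get $\beta_k=2^{n/3}$ in $\RR^4$. Low dimension makes the ratio small, while the Betti number itself can be exponentially large.
\item For $p=k+1=\sqrt n$ the ratio is at least $1/4$. Polynomial dimension thus allows a large ratio at polynomial order.
\item Let $p\to\infty$ arbitrarily slowly, take $k+1=\lceil\ln n\rceil$, and pad to $n$ points. The ratio is $n^{-o(1)}$ and $|S_k|=n^{\omega(1)}$. The polynomial size bound implied by Theorem~\ref{theo:power} thus fails in every unbounded dimension.
\item The graph is a union of $p$ cliques, and the points lie on $p$ circular arcs, so the doubling dimension is at most $\log_2p+O(1)$. Letting $k\to\infty$ shows that neither inequality of Theorem~\ref{theo:power} holds with $\gamma>1/(p-1)$. The best exponent in doubling dimension $D$ is therefore $2^{-\Theta(D)}$.
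\end{itemize}

\section{Conclusions}

A measurable normalized Betti number at polynomial order forces a large complete multipartite pattern in the data. For Euclidean point clouds this pattern requires polynomially many dimensions and distances known to inverse-polynomial precision. In bounded dimension, the problem solved by NISQ-TDA can be solved classically in polynomial time.

These statements are asymptotic. The constants are large and unoptimized, and the results do not decide which method is faster on inputs of practical size. They do not exclude polynomial speedups, or superpolynomial but subexponential speedups in growing dimension. They concern the kernel of the Laplacian, so they do not cover the counting of small nonzero eigenvalues or the normalized persistence problems of~\cite{lowe}. Two questions remain open: whether the threshold in Theorem~\ref{theo:alg}(b) can be lowered to $\poly(m,\log(n/\eps))$, and whether Theorem~\ref{theo:inverse} extends to the low-lying spectrum.

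\newpage
\appendix

\section{Details on counting holes}\label{app:count}

This appendix develops the two tools that are common to Theorems~\ref{theo:inverse} and~\ref{theo:power}.

\subsection{Deletion and links}

Let $G$ have vertex set $V$, with $|V|=n$. For $X\subseteq V$, let $N(X)$ be the set of vertices adjacent to \emph{every} vertex of $X$. Thus $N(\emptyset)=V$ and $N(X)\cap X=\emptyset$. It is convenient to index simplices by their number of vertices. For $A\subseteq V$, let $f_q(A)$ be the number of $q$-cliques in $A$. Let $b_q(A)$ be the dimension of the reduced homology, in degree $q-1$, of the clique complex of $G[A]$. Both vanish for $q<0$. We have $f_0(A)=1$, while $b_0(A)$ is $1$ if $A=\emptyset$ and $0$ otherwise. Always $b_q\le f_q$, and we write $\nu_q=b_q/f_q$ when $f_q>0$. For $k\ge1$ we have $\beta_k=b_{k+1}(V)$ and $|S_k|=f_{k+1}(V)$. We use the bounds $(a/j)^j\le\binom aj\le a^j/j!\le(ea/j)^j$, for $1\le j\le a$, without comment.

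Let $v\in A$. The augmented chain complex of $A\setminus\{v\}$ is a subcomplex of that of $A$. The quotient is the augmented chain complex of $A\cap N(v)$, shifted by one degree. The long exact sequence gives the standard inequality
\begin{equation}\label{eq:link}
b_q(A)\le b_q(A\setminus\{v\})+b_{q-1}(A\cap N(v)).
\end{equation}
For $W\subseteq A$, applying~\eqref{eq:link} repeatedly to the vertices of $A\setminus W$ yields
\begin{equation}\label{eq:split}
b_q(A)\le\sum_{\text{cliques }\tau\subseteq A\setminus W} b_{q-|\tau|}\big(W\cap N(\tau)\big).
\end{equation}

Next fix a linear order on $V$. For a clique $\tau$, let $A_\tau$ be the set of vertices of $N(\tau)$ that precede every vertex of $\tau$. For $t\ge1$, deleting the vertices of $A_\tau$ from last to first gives $b_t(A_\tau)\le\sum_{v\in A_\tau}b_{t-1}(A_{\tau\cup\{v\}})$. Starting from $A_\emptyset=V$, we obtain, for $0\le t\le q$,
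\begin{equation}\label{eq:order}
b_q(V)\le\sum_{(q-t)\text{-cliques }\tau} b_t(A_\tau).
\end{equation}
Each of~\eqref{eq:link}, \eqref{eq:split} and~\eqref{eq:order} holds with equality when $b$ is replaced by $f$.

\subsection{Count of witnesses}

It is known that if $b_t(A)\neq0$, then some set of at most $2t$ vertices of $A$ has no common neighbour in $A$; see~\cite{meshulam}. We need a counting version of this fact. The recursion in its proof is also the one used in~\cite{adamaszek,beers}.

\begin{lemma}\label{lemma:count}
For $A\subseteq V$ and $t\ge0$, the number $b_t(A)$ is at most the number of $t$-cliques $\rho\subseteq A$ for which some $t$-set $U\subseteq A\setminus(\rho\cup N(\rho))$ satisfies $A\cap N(\rho\cup U)=\emptyset$.
\end{lemma}

\begin{proof}
We use induction on $t$. The cases $t=0$ and $A=\emptyset$ are immediate. Otherwise choose $u\in A$, and let $v_1,\dots,v_\ell$ be the other vertices of $A$ that are not adjacent to $u$. Deleting them leaves a cone with apex $u$, which has no reduced homology. By~\eqref{eq:link},
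\[
b_t(A)\le\sum_{i=1}^{\ell} b_{t-1}(A_i),\qquad A_i=(A\cap N(v_i))\setminus\{v_1,\dots,v_{i-1}\}.
\]
Let $\rho'$ be a $(t-1)$-clique counted for $A_i$, with associated set $U'$. Put $\rho=\rho'\cup\{v_i\}$ and $U=U'\cup\{u\}$. Neither $u$ nor $v_i$ lies in $A_i$, so $\rho$ and $U$ are disjoint $t$-sets. The set $\rho$ is a clique, and $U\cap N(\rho)=\emptyset$. A vertex of $A$ that is adjacent to both $u$ and $v_i$ lies in $A_i$. Hence $A\cap N(\rho\cup U)\subseteq A_i\cap N(\rho'\cup U')=\emptyset$, and $\rho$ is counted for $A$. Finally, $i$ is the least index with $v_i\in\rho$, so the map $(i,\rho')\mapsto\rho$ is injective.
\end{proof}

Fix $1\le t\le q$. A \emph{witness} is a triple $(\tau,\rho,U)$ of pairwise disjoint vertex sets such that
\[
\tau\cup\rho\text{ is a }q\text{-clique},\qquad |\rho|=|U|=t,\qquad U\subseteq N(\tau)\setminus N(\rho).
\]
Its \emph{weight} is $\binom{Z}{2t}^{-1}$, where $Z=q+t+|N(\tau\cup\rho\cup U)|\ge2t$. Weights of this form arise from random orders, as in Katona's proof of the set-pairs inequality~\cite{katona}.

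\begin{lemma}\label{lemma:witness}
Order $V$ uniformly at random. For each $(q-t)$-clique $\tau$, the expectation of $b_t(A_\tau)$ is at most the total weight of the witnesses with first entry $\tau$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:count} to $A_\tau$. Each clique $\rho$ that it counts gives a witness $(\tau,\rho,U)$ with $\rho\cup U\subseteq A_\tau$ and $A_\tau\cap N(\rho\cup U)=\emptyset$. The set $A_\tau$ is an initial segment of $N(\tau)$. So every vertex of $\rho\cup U$ precedes every vertex of $\tau\cup N(\tau\cup\rho\cup U)$. These two sets are disjoint and have sizes $2t$ and $Z-2t$. For a fixed witness, this event has probability $\binom{Z}{2t}^{-1}$.
\end{proof}

\subsection{Exchange of vertices}

The next proposition is the main estimate. It says that if small cliques are plentiful in every large vertex set, then high-order holes are rare.

\begin{proposition}\label{prop:exchange}
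Let $s,g,q$ be positive integers with $t=sg\le q$ and $f_q(V)>0$, and let $\eta,\kappa>0$. Suppose that
\begin{equation}\label{eq:rich}
f_t(F)\ge\frac{(|F|/\kappa)^t}{t!}\qquad\text{for every }F\subseteq V\text{ with }|F|\ge\eta q.
\end{equation}
Then
\[
\nu_q(V)\le\binom ns\left(\frac{\kappa t}{\eta q}\right)^t+(120\,g\eta)^t.
\]
\end{proposition}

\begin{proof}
We may assume $g\eta\le1/120$, since otherwise the bound exceeds $1$. For a $(q-t)$-clique $\tau$, put $\Lambda_\tau=q+|N(\tau)|$. Call $\tau$ \emph{exceptional} if there is an $s$-set $X_\tau\subseteq N(\tau)$ for which
\[
F_\tau=N(\tau)\setminus N(X_\tau)
\]
has at least $\eta\Lambda_\tau$ elements, and fix one such set for each exceptional $\tau$. We take the expectation of~\eqref{eq:order} over a uniformly random order, and treat the two kinds of $\tau$ separately.

\emph{Exceptional cliques.} By~\eqref{eq:rich},
\[
f_t(F_\tau)\ge(\eta/\kappa)^t\Lambda_\tau^t/t!\ge(\eta/\kappa)^tf_t(N(\tau)).
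\]
If $\rho$ is a $t$-clique in $F_\tau$, then $\sigma=\tau\cup\rho$ is a $q$-clique. Moreover $\tau=\sigma\cap N(X_\tau)$, because $\tau\subseteq N(X_\tau)$ and $\rho\cap N(X_\tau)=\emptyset$. The map $(\tau,\rho)\mapsto(\sigma,X_\tau)$ is therefore injective, which gives
\[
\sum_{\tau\text{ exceptional}}f_t(F_\tau)\le\binom ns f_q(V).
\]
A given $t$-clique of $N(\tau)$ lies in $A_\tau$ with probability $\binom qt^{-1}\le(t/q)^t$. Since $b_t\le f_t$, it follows that
\[
\sum_{\tau\text{ exceptional}}\EE\,b_t(A_\tau)
\le\left(\frac tq\right)^t\sum_{\tau\text{ exceptional}}f_t(N(\tau))
\le\binom ns\left(\frac{\kappa t}{\eta q}\right)^tf_q(V).
\]

\emph{Other cliques.} Let $\tau$ be non-exceptional, and write $\Lambda=\Lambda_\tau$. If $Q\subseteq N(\tau)$ has $js$ elements, then splitting it into $j$ sets of size $s$ shows that $|N(\tau)\setminus N(Q)|\le j\eta\Lambda$.

Fix a $t$-clique $\rho\subseteq N(\tau)$. Taking $Q=\rho$ shows that at most $(eg\eta\Lambda/t)^t$ sets $U$ complete $(\tau,\rho)$ to a witness. Taking $Q=\rho\cup U$ shows that each such witness has $Z\ge(1-2g\eta)\Lambda\ge\Lambda/2$, and hence weight at most $(4t/\Lambda)^{2t}$. Their total weight is at most
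\[
\left(\frac{16eg\eta t}{\Lambda}\right)^t\le\left(\frac{16eg\eta t}{q}\right)^t.
\]
There are at most $\binom qtf_q(V)\le(eq/t)^tf_q(V)$ pairs $(\tau,\rho)$. By Lemma~\ref{lemma:witness}, the non-exceptional cliques contribute at most $(16e^2g\eta)^tf_q(V)$. Since $16e^2<120$, the proposition follows.
\end{proof}

\section{Theoretical Analyses}\label{app:analysis}

We first prove the bounds that justify returning zero in Algorithm~\ref{alg:main}, and then bound its running time.

\subsection{Error Analysis: growing dimension}

We begin with graphs that have no large independent set. Counting cliques locally through Ramsey's theorem is an idea from the study of independence numbers of sparse graphs~\cite{shearer,bgg}.

\begin{proposition}\label{prop:ramsey}
Suppose that $G$ has no independent set of size $m\ge2$. Let $q,t\ge1$ with $f_q(V)>0$, and put $R=\binom{m+t}{t}$. Then
\[
\nu_q(V)\le2n\left(\frac{330\,tR}{q}\right)^{t/2}.
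\]
\end{proposition}

\begin{proof}
We may assume $q>330\,tR$. Every graph on $\binom{m+t-2}{t-1}\le R$ vertices has a $t$-clique or an independent $m$-set~\cite{es}. So every $R$-subset of $V$ contains a $t$-clique. For $|F|\ge R$, averaging over the $R$-subsets of $F$ gives
\[
f_t(F)\ge\binom{|F|}{t}\Big/\binom Rt\ge\left(\frac{|F|}{R}\right)^t\ge\frac{(|F|/\kappa)^t}{t!},\qquad\kappa=\frac{eR}{t}.
\]
Put $\eta=\sqrt{eR/(120\,tq)}$. Then $\eta q\ge R$, so~\eqref{eq:rich} holds. Apply Proposition~\ref{prop:exchange} with $s=1$ and $g=t$. Both $\kappa t/(\eta q)$ and $120\,t\eta$ equal $\sqrt{120e\,tR/q}$, and $120e<330$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:inverse}]
Put $q=k+1$, and assume $f_q(V)>0$. For every $A\subseteq V$, fix a maximal family of disjoint independent $m$-subsets of $A$ such that any two of them are completely joined. The family may be empty, and by hypothesis it has fewer than $m$ members. Let $I(A)$ be its union, so that $|I(A)|<m^2$. By maximality, the set
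\[
C(A)=A\cap N(I(A))
\]
contains no independent $m$-set.

For $W\subseteq V$ and a $q$-clique $\sigma$, define
\[
A=W\cap N(\sigma\setminus W),\qquad C=C(A),\qquad A'=C\cap N(\sigma\setminus C),\qquad q'=|\sigma\cap C|.
\]
Apply~\eqref{eq:split} first to $W\subseteq V$, and then, in each resulting term, to $C(A)\subseteq A$. This partitions the $q$-cliques into classes according to the pair $(\sigma\setminus W,\ (\sigma\cap W)\setminus C)$. The class of $\sigma$ has $f_{q'}(A')$ members and contributes $b_{q'}(A')$ to the bound. Terms with an empty class contribute zero. Hence
\begin{equation}\label{eq:avg}
\nu_q(V)\le\EE\,\nu_{q'}(A'),
\end{equation}
where $\sigma$ is uniform. This holds for every $W$. We may therefore also average over a random $W$, independent of $\sigma$, that contains each vertex independently with probability $1/2$.

Fix $\sigma$, and consider two events:
\begin{enumerate}
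\item[(i)] $|\sigma\cap W|<3q/8$;
\item[(ii)] some $x\in V$ has $|\sigma\setminus N(x)|\ge q/(8m^2)$ and $\sigma\setminus N(x)\subseteq W$.
\end{enumerate}
By Hoeffding's inequality and a union bound, their total probability is at most
\[
e^{-q/32}+n\,2^{-q/(8m^2)}\le2n\,e^{-q/(12m^2)}.
\]
Suppose that neither occurs. Each $x\in I(A)$ is adjacent to all of $\sigma\setminus W$, so $\sigma\setminus N(x)\subseteq W$, and therefore $|\sigma\setminus N(x)|<q/(8m^2)$. Thus at most $q/8$ vertices of $\sigma$ lie outside $N(I(A))$. Since $\sigma\cap W\subseteq A$, we get $q'\ge3q/8-q/8=q/4$.

In this case we apply Proposition~\ref{prop:ramsey} to $G[A']$. Otherwise we use $\nu_{q'}(A')\le1$. For every $t\ge1$, with $R=\binom{m+t}{t}$, inequality~\eqref{eq:avg} gives
\[
\nu_q(V)\le2n\left(\frac{1320\,tR}{q}\right)^{t/2}+2n\,e^{-q/(12m^2)}.
\]
We have $e^{-y}\le(t/(2ey))^{t/2}$ for all $y>0$, so the last exponential is at most $(3m^2t/q)^{t/2}$. Since $m\le R$,
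\[
\nu_q(V)\le4n\left(\frac{1320\,mtR}{q}\right)^{t/2}\le4n\left(\frac{m^{15t}}{k}\right)^{t/2}.
\]
The second step uses $1320\le m^{11t}$, $m\le m^t$, $t\le m^t$ and $R\le(m+1)^t\le m^{2t}$.

Finally, put $t=\lfloor\ln k/(30\ln m)\rfloor$. If $t\ge1$, then $m^{15t}\le\sqrt k$ and $t\ge\ln k/(60\ln m)$. The bound is then at most $4nk^{-t/4}$, which proves the theorem. If $t=0$, the right-hand side of the theorem is at least $4nk^{-1/8}\ge1$, and there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:geom}]
(a) Suppose that $I$ and $J$ are the parts of an induced $K_{2\times(d+2)}$. For a random point $X$, write $\Var X=\EE\|X-\EE X\|^2$. By Radon's theorem, $I$ splits into two sets whose convex hulls meet. So there are independent random points $X,X'$, supported on disjoint subsets of $I$, with the same mean. Then
\[
r^2<\EE\|X-X'\|^2=\Var X+\Var X',
\]
and we may assume $\Var X>r^2/2$. In the same way, some random point $Y$ of $J$ has $\Var Y>r^2/2$. Taking $X$ and $Y$ independent gives $\EE\|X-Y\|^2\ge\Var X+\Var Y>r^2$. This is impossible, because all distances between $I$ and $J$ are at most $r$.

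(b) Fix disjoint $m$-sets $I,J$ of indices. There are $P=m(2m-1)$ pairs in $I\cup J$. Put $y_{ij}=\|x_i-x_j\|^2/r^2-1$ for the $m^2$ pairs between $I$ and $J$, and $y_{ij}=1-\|x_i-x_j\|^2/r^2$ for the other $m(m-1)$ pairs. Expanding the squares gives
\[
\sum y_{ij}=\frac1{r^2}\Big\|\sum_{i\in I}x_i-\sum_{j\in J}x_j\Big\|^2-m\ \ge\ -m.
\]
Each pair has the status required by $K_{2\times m}$ with probability at most $\max\{0,\mu-y_{ij}\}/(2\mu)$, independently of the others. If some $y_{ij}\ge\mu$, the joint probability is zero. Otherwise the inequality of arithmetic and geometric means bounds it by
\[
\left(\frac12+\frac{m}{2\mu P}\right)^P\le\left(\frac34\right)^{m^2},
\]
where we used $P\ge m^2$ and $m\ge2/\mu$. There are at most $n^{2m}$ choices of $I$ and $J$. Since $m\ge11\ln n$ and $11\ln(4/3)>3$, the union bound is at most $n^{-m}$.
\end{proof}

\subsection{Error Analysis: bounded dimension}

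We first treat a single neighbourhood.

\begin{proposition}\label{prop:cover}
Suppose that $V$ is a union of cliques $V_1,\dots,V_c$, with $c\ge2$. Let $q\ge1$ with $f_q(V)>0$, and put $\gamma=(16c)^{-7}$. Then
\[
\nu_q(V)\le3\,(en/q)^{-\gamma q}.
\]
\end{proposition}

\begin{proof}
Any set $F\subseteq V$ contains a clique of size at least $|F|/c$. Hence
\begin{equation}\label{eq:cover}
f_j(F)\ge\left(\frac{|F|}{cj}\right)^j\ge\frac{(|F|/(ec))^j}{j!}\qquad\text{whenever }j\ge1\text{ and }|F|\ge cj.
\end{equation}
Put $x=n/q\ge1$. We distinguish two cases.

\emph{Case 1: $\ln x\le20c^2$.} Set
\[
g=30c^2,\qquad L=120e^4cg^2<6\cdot10^6c^5,\qquad s=\lfloor q/L\rfloor.
\]
Since $\gamma\ln(ex)\le21c^2\gamma\le1/L$, it suffices to prove $\nu_q(V)\le3e^{-q/L}$. This is trivial if $s=0$.

Suppose $s\ge1$, so that $s\ge q/(2L)$. Put $t=sg$, $\eta=1/(120eg)$ and $\kappa=ec$. Then $t\le qg/L=\eta q/(e^3c)$. In particular $t\le q$ and $\eta q\ge ct$, so~\eqref{eq:cover} gives~\eqref{eq:rich}. We also have $\kappa t/(\eta q)\le e^{-2}$. Next,
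\[
\ln(2eLx)\le21c^2+17+5\ln c\le g,
\qquad\text{so}\qquad
\binom ns\le(2eLx)^s\le e^t.
\]
Proposition~\ref{prop:exchange} now yields $\nu_q(V)\le2e^{-t}$. This suffices, because $t\ge gq/(2L)\ge q/L$.

\emph{Case 2: $\ln x>20c^2$.} Put $t=\max\{1,\lfloor q/(2c+1)\rfloor\}$, so that $t\ge q/(4c+2)\ge q/(5c)$. We claim that
\begin{equation}\label{eq:few}
b_q(V)\le c\,e^{3q}x^{q-t}.
\end{equation}
We use the estimate $\binom nj\le x^jq^j/j!\le x^je^q$. If $q<2c+1$, then $t=1$. Every induced subgraph has at most $c$ components, so~\eqref{eq:order} gives $b_q(V)\le c\binom{n}{q-1}$, which implies~\eqref{eq:few}.

If $q\ge2c+1$, then $q-t\ge2ct$. For each witness $(\tau,\rho,U)$, we can therefore choose an index $i$ and a $2t$-set $\tau_1\subseteq\tau\cap V_i$. Put $\tau_0=\tau\setminus\tau_1$, and group the witnesses by $(i,\tau_0,\rho,U)$. For one group, let
\[
Y=V_i\cap N(\tau_0\cup\rho\cup U).
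\]
Every witness in the group has $\tau_1\subseteq Y$, so the group has at most $\binom{|Y|}{2t}$ members. Since $Y$ is a clique, $Y\setminus\tau_1\subseteq N(\tau\cup\rho\cup U)$, and so each member has $Z\ge q+t+|Y|-2t\ge|Y|$. The total weight of the group is thus at most $1$. By~\eqref{eq:order} and Lemma~\ref{lemma:witness}, $b_q(V)$ is at most the number of groups. That number is at most $c\binom nt^2\binom{n}{q-3t}$, which proves~\eqref{eq:few}.

Since $x\ge c$, inequality~\eqref{eq:cover} gives $f_q(V)\ge(x/c)^q$. Hence
\[
\nu_q(V)\le(e^3c^2)^q\,x^{-q/(5c)}.
\]
Finally, $\ln(e^3c^2)\le5c/2\le(\ln x)/(8c)$, so
\[
\nu_q(V)\le x^{-3q/(40c)}\le(ex)^{-q/(40c)}\le(ex)^{-\gamma q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:power}]
Fix any order, and let $A_v$ be the set of neighbours of $v$ that precede $v$. By~\eqref{eq:order} with $q=k+1$ and $t=k$,
\[
\beta_k\le\sum_vb_k(A_v),\qquad|S_k|=\sum_vf_k(A_v).
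\]
Each $A_v$ is a union of at most $c$ cliques. If $f_k(A_v)>0$, then $(e|A_v|/k)^k\ge\max\{e^k,f_k(A_v)\}$. Proposition~\ref{prop:cover}, applied to $G[A_v]$, gives
\[
b_k(A_v)\le3e^{-\gamma k}f_k(A_v)\qquad\text{and}\qquad b_k(A_v)\le3f_k(A_v)^{1-\gamma}.
\]
Both also hold when $f_k(A_v)=0$. Summing the first inequality proves the first claim. Summing the second, and using the concavity of $y\mapsto y^{1-\gamma}$, proves the second.
\end{proof}

\subsection{Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{theo:alg}]
Steps 1 and 2 take time polynomial in the size of the input. Step 3 tests $B$ sets, and it finds each $k$-simplex once, from its largest vertex. Thus $|S_k|\le B$ and $|S_{k+1}|\le nB$, and $\partial_k$ has at most $nB$ nonzero rows. The rank of an integer matrix can be computed in polynomial time. Steps 3 and 4 therefore take time $\poly(n,B)$ and return the exact ratio. It remains to justify the two early returns and to bound $B$.

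(a) If $k>k^*$, the first inequality of Theorem~\ref{theo:power} gives $\beta_k/|S_k|\le3e^{-\gamma k^*}=\eps$. Now let $k\le k^*$. For every $v$,
\[
\binom{|A_v|}{k}\le\left(\frac{e|A_v|}{k}\right)^k\le(ec)^k\big(1+f_k(A_v)\big).
\]
The second step is immediate if $|A_v|<ck$, and otherwise it follows from~\eqref{eq:cover}. Summing over $v$ gives $B\le(ec)^{k^*}(n+|S_k|)$. So $B>B^*$ implies $|S_k|\ge ne^{k^*}$. The second inequality of Theorem~\ref{theo:power} then gives $\beta_k/|S_k|\le3e^{-\gamma k^*}=\eps$. If Step 3 is reached, then
\[
B\le B^*=2n\,(3/\eps)^{(2+\ln c)/\gamma},
\]
which gives the stated running time.

(b) If $k>k^*$, then $(\ln k)^2>240\ln m\,\ln(4n/\eps)$, and Theorem~\ref{theo:inverse} gives $\beta_k/|S_k|\le\eps$. Otherwise $B\le n^{k^*+1}$, which gives the stated running time.
\end{proof}

\end{document}
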